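# Sharp Gradient Complexity of Adam-HNAG and the Cost of the Consistency Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The methods Adam-HNAG and Adam-HNAG-s of Yu, Chen, and Xu combine Adam-style diagonal preconditioning with acceleration. Their analysis for smooth convex objectives needs a trajectory bound and a consistency condition, and an optional inner loop enforces the latter. We determine the cost of this condition for the unstabilized methods, assuming the trajectory bound throughout. With the inner loop, the error after $k$ iterations is $O(k^{-2})$, even when steps are rejected. However, the worst-case error after $N$ gradient evaluations is $\Theta(1/N)$, the rate of gradient descent. The lower bound holds in dimension two for every sufficiently small scalar initial metric. Without the inner loop, both methods can fail to converge in sufficiently high dimension from a suitable scalar initial metric, even if the step is reduced by any fixed factor. A different reset in the loop gives $O(N^{-2})$.

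## 1. Introduction

Adam [1] scales each coordinate of a momentum step by a running estimate of the gradient magnitude. Yu, Chen, and Xu [2] showed how to combine such feedback with acceleration for
$$
\min_{x\in\mathbb R^d} f(x),
$$
where $f$ is convex and $L$-smooth and has a minimizer $x^\star$. Their methods, *Adam-HNAG* and *Adam-HNAG-s*, update two points $x_k,y_k$ and a diagonal metric $P_k$, and report a postprocessed point $x_k^+$. The step size depends on the direction of the gradient through
$$
\bar\eta(P^{-1},g)=\frac1L\frac{\|g\|_{P^{-1}}^2}{\|g\|_{P^{-2}}^2}.
$$
If $\eta_k$ is this ratio at $x_k$, the proposed step is $\alpha_k=\sqrt{\eta_k/2}$.

The Lyapunov contraction in [2] has two hypotheses. The first is the *trajectory bound*
$$
\sup_k\|y_k-x^\star\|_\infty\le R, \tag{1.1}
$$
where $R$ is a parameter of the method. The second is the *consistency condition*
$$
2\alpha_k^2\le\eta_{k+1}(1+\alpha_k)\quad\text{(Adam-HNAG)},\qquad
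2\alpha_k^2\le\eta_{k+1}(1+\alpha_k)^2\quad\text{(Adam-HNAG-s)}. \tag{1.2}
$$
The $O(k^{-2})$ rate is proved when every proposed step satisfies (1.2). Each algorithm can either enforce (1.2) by an inner loop or ignore it, as in the logistic-regression experiments of [2]. The length of the loop and the convergence of the loop-free methods are not settled there.

Later stochastic variants use trace-ratio or polynomial steps [3, 4]. Accelerated AdaGrad-type methods fix their momentum weights in advance [5, 6, 7], so (1.2) does not arise. For classical accelerated methods, geometric backtracking costs a bounded number of evaluations per iteration on average [8]. On the negative side, Adam can fail on online problems [9] and can cycle on a fixed objective [10], as can the heavy-ball method [11, 12]. To our knowledge, no earlier result determines the gradient complexity of the step rule above.

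The difficulty is that $\bar\eta$ ignores the size of the gradient. Near a minimizer, a small change in the gradient can therefore change $\bar\eta$ by a constant factor. We exploit this by prescribing the gradients first and fitting an objective afterward, a technique used in [12, 13, 14].

We prove three results for both methods, without stabilization ($\varepsilon=0$ in [2]) and under (1.1).

(i) The inner loop always terminates. The error is $O(k^{-2})$ in iterations and $O(1/N)$ in gradient evaluations (Theorem 2.1). The second bound is sharp in dimension two for every sufficiently small scalar $P_0$ (Theorem 3.1).

(ii) Without the loop, no constant multiple of the proposed step guarantees convergence. For each multiple in $(0,1]$ we give a counterexample, in sufficiently high dimension, with $x_0=y_0$ and a scalar $P_0$ (Theorem 4.1).

(iii) Changing the reset in the loop gives $O(N^{-2})$, with at most two gradient evaluations per iteration (Proposition 5.1).

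These results are compatible with the theorems of [2], which count iterations and assume (1.2).

We write $\|x\|_A^2=\langle Ax,x\rangle$ and $f^\star=f(x^\star)$, and denote the convex $L$-smooth functions by $\mathcal S_L$. We use the following facts of Moreau [15]. If $\Psi:\mathbb R^d\to\mathbb R$ is convex, its envelope $f(x)=\min_z\{\Psi(z)+\frac12\|x-z\|^2\}$ belongs to $\mathcal S_1$. It has the same minimum value and minimizers as $\Psi$, and
$$
\nabla f(x)=g\iff g\in\partial\Psi(x-g). \tag{1.3}
$$
In particular, let $(x_i,g_i)$ be pairs with bounded $g_i$, and put $z_i=x_i-g_i$. Suppose that numbers $\psi_i$ satisfy
$$
\psi_i\ge\psi_j+\langle g_j,z_i-z_j\rangle\qquad\text{for all }i,j. \tag{1.4}
$$
Taking $\Psi=\sup_j\{\psi_j+\langle g_j,\cdot-z_j\rangle\}$ gives $f\in\mathcal S_1$ with $\nabla f(x_i)=g_i$. This is a form of the interpolation condition in [14].

Section 2 states the schemes and proves the upper bounds. Sections 3 and 4 contain the two constructions. Section 5 gives the modified reset, and Section 6 discusses the scope of the results.

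## 2. Inner Loop: Scheme and Upper Bounds

This section writes both methods in one form and bounds the total work of the inner loop.

### 2.1. Scheme

Replacing $f(x)$ by $f(Rx)/(LR^2)$ and $P_k$ by $P_k/L$ reduces both methods to $L=R=1$. We use this normalization except in the statements of the theorems and the proposition.

Set $g_0=\nabla f(x_0)$, $\eta_0=\bar\eta(P_0^{-1},g_0)$, and $x_0^+=x_0-\eta_0P_0^{-1}g_0$. Write $r_k=x_k^+-y_k$. In iteration $k$, a *trial* with step $\alpha>0$ computes
$$
\begin{gathered}
\theta=\frac{\alpha}{1+\alpha},\qquad x=x_k^+-\theta r_k,\qquad g=\nabla f(x),\\
u=\hat\alpha D^{-1}g,\qquad P=\frac{\varphi(u)P_k}{1+\alpha},\qquad
\eta=\bar\eta(D^{-1},g)=\frac{\|u\|_D^2}{\|u\|^2}.
\end{gathered} \tag{2.1}
$$
Here $\varphi(u)=\operatorname{diag}(\varphi(u_i))$, and the two methods are given by the following table.

| Method | $\hat\alpha$ | $D$ | $\varphi(s)$ |
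|---|---|---|---|
| Adam-HNAG | $\alpha$ | $P_k$ | $1+s^2$ |
| Adam-HNAG-s | $\theta$ | $P$ | $(1-s^2)^{-1}$ |

For Adam-HNAG-s, $(u,P)$ is the unique solution with $P\succ0$. A multiplicative metric update of this kind also appears in [5].

If the trial is accepted, then $\alpha,\theta,\hat\alpha$ receive the index $k$, and $x,g,u,D,P,\eta$ receive the index $k+1$. The method sets
$$
y_{k+1}=y_k-u_{k+1},\qquad x_{k+1}^+=x_{k+1}-\tau_{k+1},\qquad \tau_{k+1}=\eta_{k+1}D_{k+1}^{-1}g_{k+1}.
$$
Consequently,
$$
r_{k+1}=(1-\theta_k)r_k+(1-\eta_{k+1}/\hat\alpha_k)u_{k+1}. \tag{2.2}
$$

The first trial uses $\alpha=\sqrt{\eta_k/2}$. Without the inner loop, it is always accepted. With the loop, a trial that violates (1.2) is rejected, and the next trial uses $\alpha'=\sqrt{\eta/2}$. These are Algorithms 1 and 2 of [2] with $\varepsilon=0$. For both methods, (1.2) gives
$$
\frac1{\alpha'}-\frac1\alpha>1
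\quad\Longrightarrow\quad\text{rejection}\quad\Longrightarrow\quad
\frac1{\alpha'}-\frac1\alpha>\frac1{1+\sqrt{1+\alpha}}. \tag{2.3}
$$

A zero gradient ends the run at a minimizer, so we consider runs in which none occurs. Let $N_k$ be the number of gradient evaluations used to produce $x_k^+$.

### 2.2. A Lyapunov inequality with remainder

Define
$$
\mathcal E_k=f(x_k^+)-f^\star+\tfrac12\|y_k-x^\star\|_{P_k}^2,\qquad
s_k^2=\prod_{j<k}(1+\alpha_j),\qquad Q_k=s_k^2P_k.
$$
The entries of $Q_k$ are nondecreasing. The next lemma is the one-step estimate of [2], with its remainder retained.

**Lemma 2.1.** *If step $k$ satisfies (1.2), then*
$$
s_{k+1}^2\mathcal E_{k+1}\le s_k^2\mathcal E_k-\frac12\sum_i(Q_{k+1}-Q_k)_{ii}\big(1-(\hat y_k-x^\star)_i^2\big), \tag{2.4}
$$
*where $\hat y_k=y_{k+1}$ for Adam-HNAG and $\hat y_k=y_k$ for Adam-HNAG-s.*

*Proof.* Use the notation (2.1) for the accepted trial. Let $B=P_k$ for Adam-HNAG and $B=(1+\alpha)P$ for Adam-HNAG-s. In both cases $\alpha g=Bu$, and $\Delta:=(1+\alpha)P-P_k$ has trace $\|u\|_B^2$.

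Smoothness gives $f(x_{k+1}^+)\le f(x)-\frac\eta2\|g\|_{D^{-1}}^2$. By (1.2),
$$
(1+\alpha)f(x_{k+1}^+)\le(1+\alpha)f(x)-\|u\|_B^2.
$$
Since $x-x_k^+=\alpha(y_k-x)$, convexity gives
$$
(1+\alpha)(f(x)-f^\star)\le f(x_k^+)-f^\star+\langle Bu,y_k-x^\star\rangle.
$$
The last term equals $\frac12(\|y_k-x^\star\|_B^2-\|y_{k+1}-x^\star\|_B^2+\|u\|_B^2)$. Hence
$$
(1+\alpha)\mathcal E_{k+1}\le\mathcal E_k-\tfrac12\operatorname{tr}\Delta+\tfrac12\|\hat y_k-x^\star\|_\Delta^2.
$$
Multiply by $s_k^2$. ∎

### 2.3. Iteration and gradient counts

**Theorem 2.1 (Upper bounds).** *Let $f\in\mathcal S_L$. Run either method with the inner loop from a diagonal $P_0\succ0$, put $\mu_0=\lambda_{\min}(P_0)$, and assume (1.1). Then every loop terminates, $\bar\alpha:=\sup_k\sqrt{\eta_k/2}$ is finite, and $s_k\asymp k$, with constants depending on the run. For $k\ge1$,*
$$
f(x_k^+)-f^\star\le\frac{\mathcal E_0}{s_k^2}\le\frac{8(1+\bar\alpha)^2L\,\mathcal E_0}{\mu_0N_k}. \tag{2.5}
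$$

*Proof.* Trial steps decrease within an iteration, and each trial has $\eta\ge\lambda_{\min}(P_k)/(1+\alpha)$. Thus $1/\alpha$ is bounded within the iteration, and (2.3) forces termination.

By (1.1) and (2.4), $s_k^2\mathcal E_k\le\mathcal E_0$. It follows that $(Q_k)_{ii}(\hat y_k-x^\star)_i^2\le2\mathcal E_0$. Once $(Q_k)_{ii}\ge4\mathcal E_0$, the last factor in (2.4) is at least $1/2$. Summing (2.4) shows that this entry then grows by at most $4\mathcal E_0$ in total. Therefore $Q_k\preceq\bar QI$ for some finite $\bar Q$.

With $s_{-1}=1$, we obtain $\eta_k\le\bar Q/s_{k-1}^2$. Hence $\bar\alpha<\infty$, and $\alpha_ks_k$ is bounded above. Since $Q_k\succeq\mu_0I$, every trial step in iteration $k$ also satisfies
$$
\alpha^2s_k^2\ge c_0^2:=\frac{\mu_0}{2(1+\bar\alpha)}.
$$
The identity $s_{k+1}-s_k=\alpha_ks_k/(1+\sqrt{1+\alpha_k})$ now gives $s_k\asymp k$.

By (2.3), iteration $k$ has at most $1+(2+\bar\alpha)/\alpha_k\le2(1+\bar\alpha)/\alpha_k$ trials. Moreover,
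$$
s_{k+1}^2-s_k^2=\alpha_ks_k^2\ge c_0^2/\alpha_k.
$$
For $k\ge1$, $N_k$ is at most twice the total number of trials. Thus $N_k\le4(1+\bar\alpha)s_k^2/c_0^2$, which proves (2.5). ∎

*Remark 2.1.* Since $s_{k+1}^2\le(1+\bar\alpha)s_k^2$, the $O(1/N)$ bound also covers a budget that runs out inside a loop. The relation $s_k\asymp k$ settles a possibility raised heuristically in [2, Section 3.5]: under (1.1), feedback cannot make the contraction product $s_k^{-2}$ decay asymptotically faster than $k^{-2}$.

## 3. Inner Loop: A Matching Lower Bound

This section constructs a planar objective on which every even iteration $k$ has $\Omega(k)$ rejections. The gradient turns slightly along the search segment, so that $1/\alpha$ grows by only a bounded amount at each trial.

### 3.1. Construction

Superscripts denote components in $\mathbb R^2$. Write $P_k=\operatorname{diag}(p_k,q_k)$ and $n_k=\sqrt{2/p_k}$. We first fix a small absolute constant $\delta>0$, and then require $n_0$ to be large in terms of $\delta$. In Sections 3.1–3.3, the constants $c,C$ and those in $O(\cdot)$ are absolute and independent of $\delta$.

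Let $w:[n_0/2,\infty)\to(0,1]$ satisfy
$$
\frac{w(n)}n\text{ is nonincreasing},\qquad nw(n)\text{ is nondecreasing},\qquad \int_{n_0/2}^\infty\frac{w(n)}n\,dn\le2. \tag{3.1}
$$
We prescribe the gradient at each trial. Section 3.3 shows that one convex function has all these gradients.

Start from $x_0=y_0$ and $P_0=p_0I$, so that $\alpha_0=1/n_0$. Prescribe $g_0=g_1=(\Gamma,0)$, where $\Gamma=1/(2n_0)$ for Adam-HNAG and $\Gamma=8/(15n_0)$ for Adam-HNAG-s. Then $u_1=(1/4,0)$ and $\eta_1\ge p_0$, so the trial is accepted. It gives
$$
\frac{p_1}{q_1}\in\Big\{\frac{17}{16},\frac{16}{15}\Big\},\quad n_1\le n_0\le1.04\,n_1,\quad \tau_1=g_1,\quad r_1=\big(\tfrac14-O(1/n_0),\,0\big). \tag{3.2}
$$

For $k\ge1$, choose $\sigma_k\in\{\pm1\}$ with $\sigma_kr_k^{(2)}\le0$. For $0\le\beta\le1$, define
$$
\gamma_k=\frac{w(n_k)}{20n_k^2},\qquad
G_k(\beta)=\gamma_k\Big(1+\frac{\beta}{5n_k},\ \sigma_k(\delta+\delta^2\beta)\Big),\qquad
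\nu_k(\beta)=\sqrt{\frac2{\bar\eta(P_k^{-1},G_k(\beta))}}.
$$
If $k$ is odd, every trial receives the gradient $G_k(0)$. If $k$ is even, put $J_k=\lfloor(\nu_k(1)-\nu_k(0))/10\rfloor$ and define $\beta_j$ by
$$
\nu_k(\beta_j)=\nu_k(0)+10j,\qquad1\le j\le J_k.
$$
The $j$-th trial then receives $G_k(\beta_{\min\{j,J_k\}})$.

### 3.2. Estimates along the trajectory

**Lemma 3.1.** *The construction is well defined, and the following hold for every $k\ge1$.*

*(a) $1.05\le p_k/q_k\le1.08$, and every trial in iteration $k$ has $\alpha,\theta\in[0.9/n_k,\,1.1/n_k]$.*

*(b) $\nu_k'\ge c\delta^3n_k$ on $[0,1]$. If $k$ is even, at least $c\delta^3n_k$ trials are rejected.*

*(c) $0.4\le n_{k+1}-n_k\le0.6$, $\ u_{k+1}^{(1)}\in[0.4n_k\gamma_k,\,0.6n_k\gamma_k]$, and $|u_{k+1}^{(2)}|\le\delta n_k\gamma_k$.*

*(d) $r_k^{(1)}\ge n_k^2\gamma_k/6$ and $|r_k^{(2)}|\le2\delta n_k\gamma_k$.*

*Moreover, $\sum_{k\ge2}\|u_k\|_\infty\le1/4$.*

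*Proof.* We use induction, with the additional hypothesis that the first trial of iteration $k$ satisfies
$$
n_k-2\le1/\alpha\le1.04\,n_k+1. \tag{3.3}
$$
For $k=1$, this and (d) follow from (3.2).

By (3.1) and part (c) for the earlier iterations,
$$
\sum_{j=2}^k\|u_j\|_\infty\le0.03\sum_{j=1}^{k-1}\frac{w(n_j)}{n_j}\le0.03\,(1+2.5\cdot2)<\frac14.
$$
Each term is $O(1/n_0)$, so $\sum_{j=2}^k\|u_j\|_\infty^2=O(1/n_0)$. Hence $p_k/q_k=(p_1/q_1)(1+O(1/n_0))$, which proves the first part of (a).

Direct computation gives
$$
\nu_k(\beta)=n_k\Big[1-\Big(1-\frac{q_k}{p_k}\Big)\frac{\xi^2}{1+\xi^2}\Big]^{-1/2},
\qquad
\xi=\frac{p_k}{q_k}\,\frac{\delta+\delta^2\beta}{1+\beta/(5n_k)}.
$$
Here $\xi\asymp\delta$ and $d\xi/d\beta\asymp\delta^2$. Thus $n_k\le\nu_k\le1.04\,n_k$ and $\nu_k'\ge c\delta^3n_k$. In particular, the $\beta_j$ are well defined and increasing.

Consider a trial that satisfies (3.3) and has gradient $G_k(\beta)$. For both methods $|u_i|\le\alpha|g_i|/(P_k)_{ii}=O(1/n_k)$, so $\varphi(u)=I+O(n_k^{-2})$. Since $\bar\eta(D^{-1},g)$ is homogeneous of degree one in $D$, the value of $1/\alpha'$ is either $\nu_k(\beta)$ or $\nu_k(\beta)\sqrt{1+\alpha}\,(1+O(n_k^{-2}))$. In both cases
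$$
|1/\alpha'-\nu_k(\beta)|\le1. \tag{3.4}
$$
All subsequent trials therefore satisfy (3.3). This completes (a), and (2.3) shows that the loop terminates.

The same expansion gives
$$
n_{k+1}=n_k+\tfrac12n_k\alpha_k+O(1/n_k),\qquad |\nu_{k+1}(0)-\nu_k(0)|\le1,
$$
and $u_{k+1}=\alpha_kP_k^{-1}g_{k+1}(1+O(1/n_k))$ componentwise. These relations prove (c). Together with (3.4), they give (3.3) for $k+1$.

If $k$ is even, the preceding iteration used $\beta=0$. The first trial thus has $|1/\alpha-\nu_k(0)|\le2$. By (3.4), each of the first $J_k$ trials has $1/\alpha'-1/\alpha\ge7$ and is rejected. This proves (b).

It remains to propagate (d). By (3.1), $n_k\gamma_k$ is nonincreasing and $n_k^3\gamma_k$ is nondecreasing. Since $\eta_{k+1}/\hat\alpha_k=O(1/n_k)$, equation (2.2) gives
$$
r_{k+1}^{(1)}\ge\Big(1-\frac{1.1}{n_k}\Big)\frac{n_k^2\gamma_k}6+0.39\,n_k\gamma_k
\ge\frac{(n_k+1)n_k\gamma_k}6\ge\frac{n_{k+1}^2\gamma_{k+1}}6.
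$$
The choice of $\sigma_k$ gives
$$
|r_{k+1}^{(2)}|\le\max\{(1-\theta_k)|r_k^{(2)}|,\ |u_{k+1}^{(2)}|\}.
$$
As $\varphi\ge1$, we have $1-\theta_k\le n_k^2/n_{k+1}^2$. Both terms are therefore at most $2\delta n_{k+1}\gamma_{k+1}$. ∎

### 3.3. Convex interpolation

**Lemma 3.2.** *If $\delta$ is sufficiently small, there is $f\in\mathcal S_1$ on $\mathbb R^2$ with the prescribed gradient at $x_0$ and at every trial point.*

*Proof.* Associate $z=x-g$ with each prescribed pair $(x,g)$. Let cluster $Z_0$ consist of the pairs at $x_0$ and $x_1$, in that order. For $k\ge1$, let $Z_k$ list the trials of iteration $k$ in reverse order of evaluation. Join the pairs $(z,g)$ in $Z_0,Z_1,\ldots$ by straight segments. We call the segment from $Z_{k-1}$ to $Z_k$ *bridge $k$*.

Define $\psi$ on this path by $d\psi=\langle g,dz\rangle$. Condition (1.4) becomes
$$
\int_j^i\langle g-g_j,dz\rangle\ge0, \tag{3.5}
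$$
where $i,j$ now denote arbitrary vertices and $g_j$ is the gradient at vertex $j$. We first record three properties of the path.

*Gradients.* Everywhere on the path, $|g^{(2)}|\le2\delta g^{(1)}$. For $k\ge2$, we have $\gamma_{k-1}/\gamma_k\ge1+0.4/n_k$, and also $\Gamma\ge2\gamma_1$. Hence $g^{(1)}$ is nonincreasing along the path. Its values $a'>a''$ at the ends of bridge $k$ satisfy
$$
a''\le\Big(1-\frac1{7n_k}\Big)a'. \tag{3.6}
$$

*Segments inside a cluster.* In $Z_0$, the gradient is constant and $z$ decreases by $(1-\theta_0)g_0$. For $k\ge1$, take consecutive trials with parameters $\theta>\theta'$ and $\beta\le\beta'$. Along their segment, $z$ decreases by
$$
\Delta z=(\theta-\theta')r_k-\big(G_k(\beta')-G_k(\beta)\big).
$$
By (2.3) and Lemma 3.1, $\theta-\theta'\ge0.3/n_k^2$, so $(\theta-\theta')r_k^{(1)}\ge\gamma_k/20$. Also $\beta'-\beta\le C/(\delta^3n_k)$. The two components of the gradient difference are thus at most $\gamma_k/(5n_k)$ and $C\gamma_k/(\delta n_k)$ in magnitude. With part (d), this gives
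$$
\Delta z^{(1)}>0,\qquad|\Delta z^{(2)}|\le\frac C{\delta n_k}\,\Delta z^{(1)}. \tag{3.7}
$$
Since $\theta$ and $\beta$ are monotone within $Z_k$, the total variation of $z^{(2)}$ there is at most $C\delta\gamma_k$.

*Bridges.* Let $g',g''$ be the gradients at the ends of bridge $k$. For $k\ge2$, let $\bar\theta$ belong to the first trial of iteration $k-1$. The decrement along the bridge is
$$
\Delta z=\theta_kr_k-(\bar\theta-\theta_{k-1})r_{k-1}+\tau_k+g''-g'.
$$
For $k=1$, it is $\theta_1r_1+g''$. For $k\ge2$, we have
$$
0\le\bar\theta-\theta_{k-1}\le\frac{0.2}{n_{k-1}},\qquad
r_{k-1}^{(1)}\le\frac{r_k^{(1)}}{1-\theta_{k-1}},\qquad
\gamma_{k-1}\le2\gamma_k.
$$
The vector $\tau_k+g''-g'$ has components $O(\gamma_k)$ and $O(\delta\gamma_k)$. Lemma 3.1 therefore gives, for every $k\ge1$,
$$
\Delta z^{(1)}\ge n_k\gamma_k/20,\qquad|\Delta z^{(2)}|\le C\delta\gamma_k. \tag{3.8}
$$

We now prove (3.5). Both $z^{(1)}$ and $g^{(1)}$ are nonincreasing along the path. Thus $(g^{(1)}-g_j^{(1)})\,dz^{(1)}\ge0$ as we move away from $j$ in either direction.

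Within the cluster $Z_k$ containing $j$, the integrand vanishes if $k=0$. If $k\ge1$, it equals
$$
(g^{(1)}-g_j^{(1)})\big(dz^{(1)}+5\sigma_k\delta^2n_k\,dz^{(2)}\big).
$$
By (3.7), this is nonnegative when $5C\delta\le1$.

Divide the remaining path into blocks, each consisting of a bridge and the traversed part of the cluster it enters. Consider the block with bridge $k$, and put $A=\max\{a',g_j^{(1)}\}$. By (3.6), the mean of $|g^{(1)}-g_j^{(1)}|$ on the bridge is at least $A/(14n_k)$. By (3.8), the first components contribute at least $A\gamma_k/280$.

Throughout the block, $|g^{(2)}-g_j^{(2)}|\le6\delta A$, and the variation of $z^{(2)}$ is at most $C\delta\gamma_k$. The second components therefore contribute at least $-C\delta^2A\gamma_k$. For small $\delta$, every block has a nonnegative integral. ∎

### 3.4. The lower bound

**Theorem 3.1 (Sharp gradient complexity).** *There are absolute constants $c,C,p_*>0$ with the following property. Consider either method with the inner loop. Let $L,R>0$ and $P_0=p_0I$, where $0<p_0\le p_*L$.*

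*(i) For every $N\ge1$, there are $f\in\mathcal S_L$ on $\mathbb R^2$, with minimizer $x^\star=0$, and a starting point $x_0=y_0$ such that*
$$
\sup_k\|y_k\|_\infty\le R/2,\qquad\mathcal E_0\le Cp_0R^2,\qquad\bar\alpha\le1, \tag{3.9}
$$
*and every $k\ge1$ with $N_k\le N$ satisfies*
$$
f(x_k^+)-f^\star\ge cR^2\min\{p_0,\ L/N\}.
$$

*(ii) There is a single such objective and starting point for which (3.9) holds and*
$$
\inf_{k\ge1}\ N_k(\log N_k)^3\big(f(x_k^+)-f^\star\big)>0.
$$

*Proof.* Fix $\delta$, which is absorbed into the constants from now on, and take $f$ from Lemma 3.2. By induction over the trials, the method follows the prescribed run.

Since $\sum_{k\ge1}\|u_k\|_\infty\le1/2$, the sequence $y_k$ has a limit $x^\star$, and $\|y_k-x^\star\|_\infty\le1/2$. Equation (2.2) and $\sum_k\theta_k=\infty$ give $r_k\to0$. Thus $x_k\to x^\star$ and $\nabla f(x^\star)=\lim g_k=0$. Translate $x^\star$ to the origin. Convexity gives
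$$
f(x_0^+)-f^\star\le f(x_0)-f^\star\le\langle g_0,x_0-x_2\rangle+\langle g_2,x_2-x^\star\rangle=O(n_0^{-2}).
$$
Together with Lemma 3.1(a), this proves (3.9).

For $j\ge1$, descent, convexity, and Lemma 3.1 give
$$
f(x_j^+)-f(x_{j+1}^+)\ge f(x_j^+)-f(x_{j+1})\ge\theta_j\langle g_{j+1},r_j\rangle\ge n_j\gamma_j^2/10.
$$
At least $n_k$ indices $j\ge k$ have $n_j\le2n_k$, and each has $\gamma_j\ge\gamma_k/8$. The error is therefore decreasing for $k\ge1$, and
$$
f(x_k^+)-f^\star\ge c\,w(n_k)^2/n_k^2. \tag{3.10}
$$
Parts (b) and (c) of Lemma 3.1 give $N_k\ge ck^2$ and $n_k\le n_0+k$. Hence, for an absolute constant $C_1$,
$$
n_k\le n_0+C_1\sqrt{N_k}. \tag{3.11}
$$

For (i), take $K=n_0+C_1\sqrt N$ and $w(n)=\min\{n/K,K/n\}$, which satisfies (3.1). Let $\bar k\ge1$ be the first index with $n_{\bar k}\ge K$. By (3.11), $N_k\le N$ implies $k\le\bar k$. Applying (3.10) at $\bar k$ bounds all these errors below by $c/K^2$, which is at least a constant multiple of $\min\{p_0,1/N\}$.

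For (ii), take $w(n)=(\log n)^{-3/2}$ and combine (3.10) with (3.11). ∎

*Remark 3.1.* For every run satisfying (3.9), Theorem 2.1 bounds the error by $CR^2\min\{p_0,L/N_k\}$. The upper and lower bounds thus agree in $L$, $R$, $p_0$, and $N$. The projection onto $\{\|y\|_\infty\le R/2\}$ proposed in [2] does not change the constructed runs.

## 4. No Inner Loop: A Counterexample

This section removes the loop and allows a safety factor $\vartheta\in(0,1]$. Every iteration accepts the step
$$
\alpha_k=\vartheta\sqrt{\eta_k/2},\qquad\text{that is,}\qquad\eta_k=\omega\alpha_k^2,\quad\omega=2/\vartheta^2\ge2. \tag{4.1}
$$
The loop-free methods of [2] have $\vartheta=1$.

It is convenient to prescribe nonzero increments $u_k$ with $\|u_k\|_\infty<1$. Equations (2.1) and (4.1) then determine the metrics, the steps, and the gradients $g_k=D_ku_k/\hat\alpha_{k-1}$. Given these gradients, the method reproduces the increments.

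### 4.1. A periodic orbit

Set $t=\omega+1\ge3$. The orbit has four phases $A,B,-A,-B$. The minus sign negates all vectors and leaves the metric and step unchanged.

**Lemma 4.1.** *There is $m=m(\omega)$ such that, for all sufficiently small $\epsilon>0$, each method has a four-periodic orbit on the envelope of a convex function $\Psi_0\ge0$ on $\mathbb R^{1+m}$, with $\Psi_0(0)=0$. The function $\Psi_0$ is positive at all four postprocessed points, and $\|y_k\|_\infty=O(\sqrt\epsilon)$. At phase $A$, the step is $\alpha_A=t\epsilon$ and the metric is $P_A=\operatorname{diag}(h,\ell I_m)$, where*
$$
\ell=\omega\epsilon^2(1+O(\epsilon)),\qquad h=(2t^2-1)\,\ell\,(1+O(\epsilon)). \tag{4.2}
$$

*Proof.* Let $e=(1,0,\ldots,0)$ and $v=(0,1,\ldots,1)/\sqrt m$. Prescribe
$$
\alpha_A=t\epsilon,\qquad\alpha_B=\epsilon,\qquad u_A=a(e-v),\qquad u_B=bv,
$$
where $a,b>0$ solve
$$
\varphi(a)=\varphi(a/\sqrt m)\,\varphi(b/\sqrt m)=(1+\alpha_A)(1+\alpha_B).
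$$
Every diagonal metric then repeats after two steps. As $\epsilon\to0$, we have $a=O(\sqrt\epsilon)$ and $b/a\to\sigma:=\sqrt{m-1}$.

The matrices $D_A$ and $D_B$ differ from $P_A$ by entrywise factors $1+O(\epsilon)$ that do not depend on $h$ or $\ell$. By (2.1), $\eta_B$ is the repeated entry of $D_B$, and $\eta_A$ is the mean of the two distinct entries of $D_A$. Choose $\ell$ so that $\eta_B=\omega\epsilon^2$, and then $h$ so that $\eta_A=\omega t^2\epsilon^2$. This gives (4.1) and (4.2).

Put $y_A=(u_B-u_A)/2$ and $y_B=-(u_A+u_B)/2$, so that $y_B=y_A-u_B$ and $-y_A=y_B+u_A$. Define $x_A,x_B$ by the nonsingular system
$$
x_B=(1-\theta_A)(x_A-\tau_A)+\theta_Ay_A,\qquad
-x_A=(1-\theta_B)(x_B-\tau_B)+\theta_By_B,
$$
where $\tau_A=\eta_Au_A/\hat\alpha_B$ and $\tau_B=\eta_Bu_B/\hat\alpha_A$. All the recursions now hold with period four.

To verify convex interpolation, divide $x$, $g$, and $\tau$ by $\epsilon a\sigma/t$ and let $\epsilon\to0$. The limits satisfy
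$$
g_B=\tau_B=\omega v,\qquad g_A=\frac{t\omega}\sigma\big((2t^2-1)e-v\big),\qquad\tau_A=O(1/\sigma),
$$
$$
x_B-x_A=\tfrac12t^2v+O(1/\sigma),\qquad x_A+x_B=(\omega+\tfrac12t)v+O(1/\sigma).
$$
The constants here depend only on $\omega$. Put $\chi=\omega(\omega-1)/4>0$ and $z=x-g$. Up to errors $O(1/\sigma)$, both $z_A$ and $x_A^+$ equal $-\chi v$, and both $z_B$ and $x_B^+$ equal $(\chi+t/2)v$. For large $m$, it follows that
$$
\begin{gathered}
\langle g_A,z_A\rangle>0,\qquad
\langle g_B,z_B\rangle-|\langle g_B,z_A\rangle|>|\langle g_A,z_B\rangle|,\\
\langle g_A,x_A^+\rangle>0>\langle g_A,x_B^+\rangle.
\end{gathered} \tag{4.3}
$$
Fix such an $m$. These inequalities are strict and homogeneous, so they hold for the original vectors when $\epsilon$ is small. Define
$$
\Psi_0(z)=\max\big\{|\langle g_A,z\rangle|,\ |\langle g_B,z\rangle|-|\langle g_B,z_A\rangle|\big\}.
$$
By (4.3), $\pm g_A\in\partial\Psi_0(\pm z_A)$ and $\pm g_B\in\partial\Psi_0(\pm z_B)$. Moreover, $\Psi_0$ is positive at $\pm x_A^+$ and $\pm x_B^+$. Apply (1.3). ∎

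### 4.2. Reaching the orbit from a scalar metric

The feedback itself can create the metric (4.2). We add auxiliary coordinates whose gradients vanish after finitely many steps. Their motion makes the initial part of the run compatible with convexity.

**Theorem 4.1 (Nonconvergence).** *Fix either method, $L,R>0$, $\vartheta\in(0,1]$, and $\varrho\in(0,1/2]$. There are a dimension $d$, a function $f\in\mathcal S_L$ on $\mathbb R^d$ with minimizer $x^\star=0$, a point $x_0=y_0$, and $p_0>0$ such that the run with $P_0=p_0I$ and steps (4.1) satisfies*
$$
\sup_k\|y_k-x^\star\|_\infty\le\varrho R,\qquad\liminf_{k\to\infty}\big(f(x_k^+)-f^\star\big)>0.
$$

*Proof.* Work in $\mathbb R^{1+m}\times\mathbb R^M$, and call the first block the main block. Each vector of the run has equal entries in the auxiliary block, and a bar denotes their common value.

Choose $T\ge2$ with $\varphi(\varrho/2)^T\ge2t^2$. We then choose $\kappa>0$ small, $\epsilon$ small, and $M$ large, in that order. Define $\zeta>0$ by $\varphi(\zeta)^T=h/\ell$. For small $\epsilon$, we have $\zeta\le\varrho/2$, and $\zeta$ is bounded away from zero. We may therefore require $\kappa\le\zeta/2$. Prescribe
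$$
u_k=\big((-1)^k\zeta,\ 0_m,\ \bar u_k\mathbf 1_M\big)\quad(1\le k\le T),\qquad
\bar u_k=\kappa^k\quad(k<T),\qquad\bar u_T=\xi/\sqrt M,
$$
where $\xi\in[\zeta/2,2\zeta]$ will be chosen below.

*Matching the metric and step.* For $p_0\in[\ell,2\ell]$, the steps $\alpha_0,\ldots,\alpha_{T-1}$ are continuous in $p_0$, independent of $\xi$, and $O(\epsilon)$ uniformly in $M$. The intermediate value theorem gives $p_0$ with
$$
p_0\prod_{k<T}(1+\alpha_k)^{-1}=\ell.
$$
The main block of $P_T$ is then exactly $P_A$. For $k\le T$, the auxiliary entries of $P_k$ lie in $[\ell,2\ell]$. The first entry is at least as large as these and is at most $2t^2\ell$.

By (2.1),
$$
\eta_T=\frac{(D_T)_{11}\zeta^2+\bar D_T\xi^2}{\zeta^2+\xi^2},\qquad
(D_T)_{11}\ge\tfrac{15}{16}h\ge1.5\,t^2\ell.
$$
Thus $\eta_T\ge1.2\,t^2\ell$ at $\xi=\zeta/2$, and $\eta_T\le0.6\,t^2\ell$ at $\xi=2\zeta$. Since $\eta_A=t^2\ell(1+O(\epsilon))$, some $\xi$ gives $\eta_T=\eta_A$, and hence $\alpha_T=\alpha_A$.

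*Matching the position.* Set
$$
x_0=y_0=(y_A,0)+\sum_{k=1}^Tu_k.
$$
Then $y_T=(y_A,0)$, and $\|y_k\|_\infty\le\varrho$ for $k\le T$. Because $P_0$ is scalar, every nonzero $g_0$ gives $\eta_0=p_0$ and $r_0=-g_0$. By (2.2), we can choose the main block of $g_0$ so that the main block of $r_T$ equals $x_A^+-y_A$. Set $\bar g_0=2\bar g_1$.

After time $T$, prescribe the gradients of the periodic orbit in the main block and zero in the auxiliary block. The main block then follows the orbit, and $\bar y_k=0$. This proves the bound on $y_k$. The main blocks of all $g_k$ and $z_k=x_k-g_k$ are bounded independently of $M$.

*Convex interpolation.* For $1\le k\le T$, we have $\bar g_k\asymp\epsilon\bar u_k$, with constants depending only on $\omega$. For small $\kappa$ and large $M$, this gives $\bar g_{k+1}\le\bar g_k/2$ for $0\le k\le T$.

For small $\epsilon$, equation (2.2) gives $\bar r_k\ge\kappa/2$ for $1\le k\le T$. Also $\bar\tau_k\ge\bar g_k$, since $\eta_k$ is a weighted mean of the first and auxiliary entries of $D_k$. With $\tau_0=g_0$,
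$$
\bar z_k-\bar z_{k+1}=(\bar\tau_k-\bar g_k)+\theta_k\bar r_k+\bar g_{k+1}.
$$
At $k=0$, the right-hand side equals $(1-2\theta_0)\bar g_1$. There is consequently $c_1>0$, independent of $M$, such that
$$
\bar z_k-\bar z_{k+1}\ge c_1,\qquad M(\bar g_k-\bar g_{k+1})\ge c_1\sqrt M\qquad(0\le k\le T). \tag{4.4}
$$
For $k>T$, the numbers $\bar z_k=\bar r_k$ decrease to zero.

Let $H_{T+1}$ be $\Psi_0$ applied to the main block. For $0\le k\le T$, put
$$
H_k(z)=\langle g_k,z\rangle-M\sum_{j=k}^T(\bar g_j-\bar g_{j+1})\frac{\bar z_j+\bar z_{j+1}}2.
$$
At the origin and at every $z_i$,
$$
H_k(z)-H_{k+1}(z)=M(\bar g_k-\bar g_{k+1})\Big(\bar z-\frac{\bar z_k+\bar z_{k+1}}2\Big)+O(1),
$$
where the remainder is uniform in $M$ and $i$. By (4.4), the first term determines the sign when $M$ is large. Hence the maximum $\Psi=\max_{0\le k\le T+1}H_k$ is attained by $H_i$ at $z_i$ for $i\le T$. It is attained by $H_{T+1}$ at all later $z_i$ and at the origin.

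It follows that $g_i\in\partial\Psi(z_i)$ for every $i$, and $\min\Psi=\Psi(0)=0$. By (1.3), the envelope $f$ of $\Psi$ generates the prescribed run. Finally, $f$ is bounded below by the envelope of $\Psi_0$, which is positive at the four postprocessed points of the orbit. ∎

## 5. A Reset That Preserves Acceleration

This section removes the loss in Theorem 3.1. After a rejection, we move directly to a step that is admissible for every gradient direction.

**Proposition 5.1.** *In either method, replace the reset $\alpha\leftarrow\sqrt{\eta/2}$ by*
$$
\alpha\leftarrow\sqrt{\lambda_{\min}(P_k)/(2L)}.
$$
*Then each iteration uses at most two gradients. If $f\in\mathcal S_L$ and (1.1) holds, then $f(x_k^+)-f^\star=O(N_k^{-2})$. If also $\mu_0\le L$, then*
$$
f(x_k^+)-f^\star\le\frac{100\,L\,\mathcal E_0}{\mu_0N_k^2},\qquad k\ge1.
$$

*Proof.* After the reset, $\eta(1+\alpha)\ge\lambda_{\min}(P_k)=2\alpha^2$, so the trial is accepted. Thus $N_k\le3k$ for $k\ge1$.

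Both trial steps are at least $c_2/s_k$, where $c_2=\sqrt{\mu_0/2}$. As in [2, Proposition 3.1],
$$
s_{k+1}-s_k\ge s_k\Big(\sqrt{1+c_2/s_k}-1\Big)\ge\frac{c_2}{1+\sqrt{1+c_2}}.
$$
Lemma 2.1 gives $\mathcal E_k\le\mathcal E_0/s_k^2$, which proves the rate. If $\mu_0\le1$, the last denominator is at most $2.31$, and the stated constant follows. ∎

## 6. Conclusion

Under the trajectory bound, the consistency condition determines whether the unstabilized Adam-HNAG methods are accelerated in gradient evaluations. The inner loop of [2] keeps the $O(k^{-2})$ iteration rate, but its sharp worst-case rate in evaluations is $1/N$. Omitting the loop can prevent convergence, whatever constant safety factor is used. A single fallback to the smallest entry of the metric gives $O(N^{-2})$.

Our examples are specially constructed nonquadratic functions, and the runs use exact arithmetic. They do not describe typical performance. The dimension in Theorem 4.1 has not been optimized, and we have not determined whether either phenomenon occurs for quadratic objectives.

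## References

[1] D. P. Kingma, J. Ba, Adam: A method for stochastic optimization, ICLR, 2015.

[2] Y. Yu, L. Chen, Z. Xu, Deterministic Adam-inspired methods with accelerated convergence rate, arXiv:2604.08742.

[3] Y. Yu, L. Chen, M. Feng, Adam-SHANG: A convergent Adam-type method for stochastic smooth convex optimization, arXiv:2605.12878.

[4] Y. Yu, L. Chen, M. Feng, Variance-reduced stochastic Hessian-driven Nesterov acceleration with Adam-style preconditioning, arXiv:2611.11277.

[5] A. Ene, H. L. Nguyen, A. Vladu, Adaptive gradient methods for constrained convex optimization and variational inequalities, arXiv:2007.08840.

[6] S. Xie, T. Wang, B. Wu, Z. Li, A tale of two geometries: Adaptive optimizers and non-Euclidean descent, arXiv:2511.20584.

[7] D. Kovalev, Optimal projection-free adaptive SGD for matrix optimization, arXiv:2604.02505.

[8] Y. Nesterov, Gradient methods for minimizing composite functions, Math. Program. 140 (2013).

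[9] S. J. Reddi, S. Kale, S. Kumar, On the convergence of Adam and beyond, ICLR, 2018.

[10] S. Bock, M. Weiß, Non-convergence and limit cycles in the Adam optimizer, ICANN, 2019.

[11] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016).

[12] B. Goujaud, A. Dieuleveut, A. Taylor, Counter-examples in first-order optimization: A constructive approach, arXiv:2303.10503.

[13] C. Cartis, N. I. M. Gould, Ph. L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim. 20 (2010).

[14] A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017).

[15] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965).
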